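# For Finite Memoryless Sources, a Slepian-Wolf Encoder Can Produce a Strongly Secure Key Exactly When $H(X|Z)=\log\chi_f$

Claude

*Autonomous unpublished manuscript*

**Summary.** Watanabe, Matsumoto and Uyematsu proved that the output of a reliable Slepian-Wolf encoder is not a strongly secure key when the conditional self-information has positive variance. We determine exactly which i.i.d. sources on finite alphabets admit a reliable encoder whose output is such a key. They are the sources for which $H(X|Z)$ equals the logarithm of the fractional chromatic number $\chi_f$ of the characteristic graph. For them, there are codes with zero error and exponentially small divergence, although perfect security may be impossible at every block length. For all other sources, the error probability and the variational distance cannot both vanish. The direct part follows from a result on coloring: the $n$th strong power of any fixed finite graph $G$ has chromatic number at most $(1+o(1))\chi_f(G)^n$.

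## 1. Introduction

Slepian-Wolf coding [1] and privacy amplification [2] both apply a function to a random variable $X^n$ without seeing a correlated variable $Z^n$. In the former, the output together with $Z^n$ has to determine $X^n$. In the latter, the output has to be nearly uniform and nearly independent of $Z^n$. The optimal rate is $H(X|Z)$ in both problems, so one may hope that a single function solves both.

Watanabe, Matsumoto and Uyematsu [3], extending a result of Hayashi [4], showed that this hope fails under both the variational distance criterion and the divergence (strong security) criterion. Their results need the variance $\sigma^2$ of $-\log P_{X|Z}(X|Z)$ to be positive. They remark that their lower bound is zero when $\sigma=0$ [3, Remark 14]. That remark does not produce an encoder, because the sets witnessing it depend on $Z^n$. We therefore ask: *for which sources can a reliable Slepian-Wolf encoder produce a strongly secure key?*

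In this paper, we answer the question for all i.i.d. sources on finite alphabets. Let $G$ be the characteristic graph of the source [5], and let $\kappa$ be its fractional chromatic number. Such encoders exist if and only if
$$H(X|Z)=\log\kappa. \tag{1}$$
This is strictly stronger than $\sigma=0$. It is strictly weaker than the existence of an error-free and perfectly secure code at some block length.

The difficult half is the direct part. For a zero-error code with $M_n$ messages, the divergence equals the unnormalized redundancy $\log M_n-nH(X|Z)$. Thus we cannot lose even a constant factor in $M_n$. We prove that the strong powers of every finite graph satisfy
$$\chi(G^n)\le(1+Ce^{-cn})\,\kappa^n \tag{2}$$
with constants $C,c>0$ depending on the graph.

The relation to earlier work is as follows. Covering arguments give $\chi(G^n)=O(n\kappa^n)$ [6], [7]. Stahl's multicolorings [8] give $O(\kappa^n)$, which is the best earlier bound in terms of $\kappa$ that we know; see [9] for an account of coloring strong products. Stahl's method treats the coordinates in a fixed order. It colors the lexicographic power, and so needs at least $\chi(G)\kappa^{n-1}$ colors. We remove the constant factor by mixing colorings that use different orders. Recent work on zero-error coding and its leakage [10], [11] concerns first-order rates, which do not detect this factor. Nearly uniform encoder outputs have also been obtained with a shared seed [12] or with lossy reconstruction [13]. Our codes use neither.

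Section 2 fixes the notation. Section 3 proves the direct part under the divergence criterion. Section 4 proves the converse under the variational distance criterion and combines the two. Section 5 concludes.

## 2. Preliminaries

### 2.1 Slepian-Wolf Codes and Security Criteria

Let $(X^n,Z^n)$ be i.i.d. with distribution $P_{XZ}$ on a finite set $\mathcal X\times\mathcal Z$. We discard letters of probability zero. Logarithms are natural.

A code $\Phi_n=(\phi_n,\psi_n)$ consists of functions
$$\phi_n:\mathcal X^n\to\{1,\dots,M_n\},\qquad \psi_n:\{1,\dots,M_n\}\times\mathcal Z^n\to\mathcal X^n.$$
We regard $S_n=\phi_n(X^n)$ as a key. Following [3], we put
$$
\begin{aligned}
\varepsilon(\Phi_n)&=\Pr\{\psi_n(S_n,Z^n)\ne X^n\},\\
\Delta(\phi_n)&=\frac12\sum_{s,z^n}\Bigl|P_{S_nZ^n}(s,z^n)-\frac{P_{Z^n}(z^n)}{M_n}\Bigr|,\\
D(\phi_n)&=\log M_n-H(S_n|Z^n).
\end{aligned}
$$
The last quantity is the divergence between the two distributions compared in $\Delta(\phi_n)$.

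A code sequence is *reliable* if $\varepsilon(\Phi_n)\to0$. The *variational distance criterion* is $\Delta(\phi_n)\to0$, and the *divergence criterion* is $D(\phi_n)\to0$. The latter implies the former by Pinsker's inequality.

**Proposition 1** ([3, Theorems 10 and 11])**.** If $\sigma>0$, then every code sequence satisfies $\liminf_n[\varepsilon(\Phi_n)+\Delta(\phi_n)]\ge1$. ∎

Put $\mathcal C_z=\{x:P_{XZ}(x,z)>0\}$ and $\mathcal C_{z^n}=\mathcal C_{z_1}\times\dots\times\mathcal C_{z_n}$. We have $\sigma=0$ exactly when all the sets $\mathcal C_z$ have the same size $k$ and each $P_{X|Z}(\cdot|z)$ is uniform on $\mathcal C_z$ (see [14, Proposition 4.1]). In that case $H(X|Z)=\log k$.

### 2.2 Characteristic Graph and Fractional Coloring

The *characteristic graph* $G$ has vertex set $\mathcal X$. Two distinct letters are adjacent if some $\mathcal C_z$ contains both.

In the *strong product* $F_1\boxtimes F_2$ of two graphs, distinct pairs are adjacent if they are equal or adjacent in each coordinate. We write $G^n$ for the $n$th strong power and $\chi$ for the chromatic number. An encoder admits a zero-error decoder if and only if it is a proper coloring of $G^n$ [5].

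For a nonnegative function $f$ on the vertices of a graph $F$, define
$$\|f\|=\min\Bigl\{\sum_I\lambda_I:\ \lambda_I\ge0,\ \sum_I\lambda_I1_I\ge f\Bigr\},$$
where $I$ ranges over the independent sets of $F$. This functional is monotone, subadditive and positively homogeneous. Since subsets of independent sets are independent, we may require equality in the constraint. The *fractional chromatic number* is $\chi_f(F)=\|1\|$.

An *$(a:b)$-coloring* gives each vertex $b$ out of $a$ colors, so that adjacent vertices share no color. The number $\chi_f(F)$ is rational and is the minimum of $a/b$ over such colorings [15].

Throughout, $\kappa=\chi_f(G)$. Each $\mathcal C_z$ is a clique, so
$$H(X|Z)\le\log\max_z|\mathcal C_z|\le\log\kappa.$$
Hence (1) holds if and only if $\sigma=0$ and $\kappa=k$.

## 3. Divergence Criterion

### 3.1 Statement of Results

**Theorem 2.** For every finite graph $G$, there are constants $C,c>0$ such that (2) holds for all $n\ge1$. ∎

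Deleting an independent set from a graph may lower $\chi_f$ by much less than one. The main step toward Theorem 2 is to find, in a suitable power, two independent sets that each save a full unit from the bound $\kappa^d$.

**Theorem 3.** Let $G$ be a finite graph with at least one edge. There are an integer $d\ge2$ and disjoint independent sets $A_0,A_1$ of $G^d$ such that
$$\chi_f\bigl(G^d-(A_0\cup A_1)\bigr)\le\kappa^d-2.$$
∎

A zero-error code has $H(S_n|Z^n)=nH(X|Z)$. Theorem 2 therefore gives the following.

**Corollary 4.** For every finite i.i.d. source, there are constants $C,c>0$ and codes with $\varepsilon(\Phi_n)=0$ and
$$D(\phi_n)\le n\,[\log\kappa-H(X|Z)]+Ce^{-cn}$$
for all $n$. ∎

**Remark 5.** The leading term of (2) is exact whenever $\kappa$ equals the clique number. It is also exact for the Kneser graph $KG(a,b)$ with $a\ge2b$, whose vertices are the $b$-subsets of an $a$-set, adjacent when disjoint. Here $\kappa=a/b$, and an independent set in the $n$th power has at most $\binom{a-1}{b-1}^n$ vertices [16, Theorem 13]. Thus
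$$\chi(KG(a,b)^n)=(1+o(1))(a/b)^n.$$
For the Petersen graph this is $(1+o(1))(5/2)^n$. ∎

### 3.2 Proof of Theorem 2

We derive Theorem 2 from Theorem 3 and the following lemma, which is essentially due to Stahl [8]. Its mechanism is also that of bits-back coding (see [17]): part of the message formed so far selects one of several descriptions of the next letter.

**Lemma 6.** If $J$ has an $(a:b)$-coloring, then every graph $F$ satisfies
$$\chi(F\boxtimes J)\le\frac ab\,(\chi(F)+b).$$

*Proof.* Color $F$ properly by pairs $(i,j)$ with $1\le i\le\lceil\chi(F)/b\rceil$ and $1\le j\le b$. If $x$ has color $(i,j)$, give $(x,y)$ the pair consisting of $i$ and the $j$th color of $y$.

Suppose that $(x,y)$ and $(x',y')$ are equal or adjacent and receive the same pair. Then $y$ and $y'$ share a color, so $y=y'$. It follows that $x$ and $x'$ have the same color, so $x=x'$. The coloring is thus proper, and it uses at most $a\lceil\chi(F)/b\rceil$ colors. □

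*Proof of Theorem 2.* The claim is trivial if $G$ has no edge, so assume $\kappa\ge2$. Take $d,A_0,A_1$ from Theorem 3, and put
$$K=\kappa^d\ge4,\qquad U=A_0\cup A_1,\qquad J=G^d-U.$$
Choose $b$ such that $G$ has a $(\kappa b:b)$-coloring and $J$ has a $((K-2)b:b)$-coloring. This is possible by taking a common multiple and allowing unused colors.

Write $n=dN+r$ with $0\le r<d$. Cut each word into $N$ blocks of length $d$ and $r$ single letters. Classify the words according to which of their blocks lie in $U$. We give each class its own palette.

Consider a class with $j$ blocks in $U$. It induces the strong product of $j$ copies of the bipartite graph $G^d[U]$, $N-j$ copies of $J$, and $r$ copies of $G$. Color the product of the first $j$ factors with $2^j$ colors. Then attach the other factors one at a time by Lemma 6. Every ratio $a/b$ used is at least $2$, so the number of colors is at most
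$$\kappa^r(K-2)^{N-j}\Bigl(2^j+b+\frac b2+\frac b4+\cdots\Bigr)=\kappa^r(K-2)^{N-j}(2^j+2b).$$
Summing over the classes gives
$$
\chi(G^n)\le\kappa^r\sum_{j=0}^N\binom Nj(K-2)^{N-j}(2^j+2b)
=\kappa^n\Bigl[1+2b\Bigl(1-\frac1K\Bigr)^{N}\Bigr].
$$
Since $N=\lfloor n/d\rfloor$, this proves (2). □

### 3.3 Proof of Theorem 3

A *pair of weight $w\in(0,1]$* consists of disjoint independent sets $A_0,A_1$ of some $G^d$, $d\ge2$, such that
$$\|1-w1_{A_0\cup A_1}\|\le\kappa^d-2w. \tag{3}$$
Theorem 3 asserts that a pair of weight $1$ exists. We first find a pair of positive weight, then bring the weight close to $1$, and finally make it exactly $1$.

Each step applies the next lemma in both coordinate orders. It is a weighted form of the standard product bound for fractional colorings [15].

**Lemma 7.** Let $f\ge0$ be a function on $F_1\boxtimes F_2$, and let $h\ge0$ be a function on $F_1$. If $\|f(x,\cdot)\|\le h(x)$ for all $x$, then $\|f\|\le\|h\|$. The same holds with the coordinates exchanged.

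*Proof.* For each $x$, there is a random independent set $B_x$ of $F_2$, possibly empty, with $h(x)\Pr\{y\in B_x\}\ge f(x,y)$ for all $y$. Draw these sets independently. For an independent set $I$ of $F_1$, the set
$$\hat I=\{(x,y):x\in I,\ y\in B_x\}$$
is independent in $F_1\boxtimes F_2$.

Take optimal weights $\lambda_I$ for $h$. Distribute each $\lambda_I$ over the values of $\hat I$ according to their probabilities. The total weight is $\|h\|$, and $(x,y)$ is covered with weight at least $h(x)\Pr\{y\in B_x\}$. □

In particular, $\|1\|\le\kappa^d$ on $G^d$, by induction on $d$.

**Lemma 8.** There is a pair of some weight $w\in(0,1)$.

*Proof.* Write $1=\sum_I\lambda_I1_I$ on $G$, where all the listed weights are positive and sum to $\kappa$. Let $w_0\le1$ be the smallest of them. Call an independent set $A$ of $G^d$ *admissible* if
$$\|1-w_01_A\|\le\kappa^d-w_0.$$
The listed sets are admissible. They have no common vertex, because their total weight $\kappa$ exceeds $1$.

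Suppose that $A$ and the sets $B_x$, $x\in A$, are admissible in $G^d$. We claim that
$$E=\{(x,y):x\in A,\ y\in B_x\}$$
is admissible in $G^{2d}$. Put $K=\kappa^d$. The section of $1-w_01_E$ at $x$ has norm at most $K-w_01_A(x)$. Lemma 7 gives
$$\|1-w_01_E\|\le\|(K-1)+(1-w_01_A)\|\le(K-1)K+K-w_0=K^2-w_0,$$
as claimed. The same holds with the coordinates exchanged.

Now let $A_1,\dots,A_m$, $m\ge3$, be admissible sets of $G^d$ with empty intersection. By the claim, the following $m-1$ sets are admissible in $G^{2d}$:
$$
\begin{aligned}
E&=\{(x,y):\ x\in A_3;\ \ y\in A_1\text{ if }x\in A_1;\ \ y\in A_2\text{ if }x\notin A_1\},\\
E'&=\{(x,y):\ y\in A_3;\ \ x\in A_2\text{ if }y\in A_1;\ \ x\in A_1\text{ if }y\notin A_1\},
\end{aligned}
$$
and $A_j\times A_j$ for $4\le j\le m$.

Suppose that $(x,y)$ lies in all of them. Then $x,y\in A_3\cap\dots\cap A_m$, so neither lies in $A_1\cap A_2$. Membership in $E$ now gives $x\in A_1\Leftrightarrow y\in A_1$. Membership in $E'$ gives $x\in A_1\Leftrightarrow y\notin A_1$. This is a contradiction, so the $m-1$ sets have empty intersection.

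Repeating this reduction, we reach two disjoint admissible sets. Replacing each by its Cartesian square ensures $d\ge2$. Averaging their two defining inequalities gives (3) with $w=w_0/2$. □

Below, $f\otimes g$ denotes the function $(x,y)\mapsto f(x)g(y)$.

**Lemma 9.** If there is a pair of weight $w\in(0,1)$, then there is a pair of weight $w'$ with
$$w+\tfrac13w(1-w)\le w'<1.$$

*Proof.* Let $A_0,A_1$ be the given pair in $G^d$. Put
$$K=\kappa^d,\qquad u=1_{A_0\cup A_1},\qquad\rho=1-wu,\qquad\theta=\frac{2(1-w)}{K-2w}.$$
Then $\|u\|\le2$ and $\|\rho\|\le K-2w$. Since $K\ge4$, we have $0<\theta\le1/2$. Define
$$g=u\otimes\rho+\theta\,\rho\otimes u-(1-w)\,u\otimes u.$$
If $u(y)=0$, then $g(\cdot,y)=u$. If $u(y)=1$, then $g(\cdot,y)=\theta\rho$, whose norm is at most $2(1-w)$. Thus $g\ge0$, and $\|g(\cdot,y)\|\le2\rho(y)$ for every $y$. Lemma 7 yields
$$\|g\|\le2(K-2w).$$
The same bound holds for $\tilde g(x,y)=g(y,x)$.

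Set
$$w'=w^2+\frac{2w(1-w)}{1+\theta},$$
which lies in the stated range. Expanding $1=(wu+\rho)\otimes(wu+\rho)$ gives
$$1-w'\,u\otimes u=\rho\otimes\rho+\frac{w}{1+\theta}(g+\tilde g).$$
Lemma 7 also gives $\|\rho\otimes\rho\|\le\|\rho\|^2$. Therefore
$$\|1-w'\,u\otimes u\|\le(K-2w)^2+\frac{4w(K-2w)}{1+\theta}=K^2-4w',$$
where the equality uses $\theta(K-2w)=2(1-w)$.

Finally, add the independent sets $A_0\times A_1$ and $A_1\times A_0$, each with weight $w'$. We obtain
$$\|1-w'1_{(A_0\times A_0)\cup(A_1\times A_1)}\|\le K^2-2w'.$$
So $A_0\times A_0$ and $A_1\times A_1$ form a pair of weight $w'$. □

*Proof of Theorem 3.* By Lemmas 8 and 9, there are pairs with weight arbitrarily close to $1$. First choose a pair $A_0,A_1$ in $G^{d_1}$ of weight $1-\eta_1$ with $\eta_1\le1/4$, and put $K_1=\kappa^{d_1}$. Then choose a pair $B_0,B_1$ in $G^{d_2}$ of weight $1-\eta_2$ with $\eta_2\le1/(2K_1)$, and put $K_2=\kappa^{d_2}$. Write
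$$u_1=1_{A_0\cup A_1},\qquad u_2=1_{B_0\cup B_1},\qquad\rho_i=1-(1-\eta_i)u_i,$$
so that $\|\rho_i\|\le K_i-2+2\eta_i$.

Let $q$ be the indicator of $(A_0\times B_1)\cup(A_1\times B_0)$, and note that $\|q\|\le2$. Define
$$g_1=1\otimes(1-u_2)+K_1\eta_2\,q,\qquad g_2=(1-u_1)\otimes u_2+2\eta_1\,q.$$

The section $g_1(\cdot,y)$ equals $1$ if $u_2(y)=0$, and equals $K_1\eta_21_{A_{1-j}}$ if $y\in B_j$. In either case its norm is at most $K_1\rho_2(y)$.

The section $g_2(x,\cdot)$ equals $u_2$ if $u_1(x)=0$, and equals $2\eta_11_{B_{1-j}}$ if $x\in A_j$. In either case its norm is at most $2\rho_1(x)$.

Lemma 7 therefore gives
$$\|g_1\|\le K_1(K_2-2+2\eta_2),\qquad\|g_2\|\le2(K_1-2+2\eta_1).$$
For $U=(A_0\times B_0)\cup(A_1\times B_1)$, we have
$$1-1_U=g_1+g_2+(1-K_1\eta_2-2\eta_1)\,q.$$
The last coefficient is nonnegative by the choice of $\eta_1$ and $\eta_2$. Hence
$$
\begin{aligned}
\|1-1_U\|&\le K_1(K_2-2+2\eta_2)+2(K_1-2+2\eta_1)+2(1-K_1\eta_2-2\eta_1)\\
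&=K_1K_2-2.
\end{aligned}
$$
Thus $A_0\times B_0$ and $A_1\times B_1$ form a pair of weight $1$ in $G^{d_1+d_2}$. □

## 4. Variational Distance Criterion

### 4.1 Statement of Results

The next theorem gives a trade-off in the case not covered by Proposition 1. Let $p$ be the smallest positive value of $P_{XZ}$.

**Theorem 10.** Suppose that $\sigma=0$, and let $k=e^{H(X|Z)}$. For every code $\Phi_n$ and every $1\le d\le n$,
$$\Delta(\phi_n)+\frac{\varepsilon(\Phi_n)}{p^d}\ge1-\frac{k^d}{\chi_f(G^d)}.$$
In particular, $\varepsilon(\Phi_n)+\Delta(\phi_n)\ge p\,(1-k/\kappa)$. ∎

We can now answer the question of Section 1.

**Theorem 11.** For an i.i.d. source on finite alphabets, the following are equivalent.

1. Some code sequence satisfies $\liminf_n[\varepsilon(\Phi_n)+\Delta(\phi_n)]=0$.
2. $H(X|Z)=\log\chi_f(G)$.
3. There are constants $C,c>0$ and codes with $\varepsilon(\Phi_n)=0$ and $D(\phi_n)\le Ce^{-cn}$ for all $n$. ∎

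The following example, proved in the Appendix, shows that these codes cannot in general be obtained by repeating a perfect short code. It also shows that exponential decay is in general the best possible order.

**Proposition 12.** Let $Z$ be a uniformly random perfect matching on six points, and let $X$ be a uniformly random edge of $Z$. This source satisfies (1), but every code of every length $n$ has
$$\varepsilon(\Phi_n)+\Delta(\phi_n)\ge45^{-n}.$$
∎

**Remark 13.** The least value of $\varepsilon+\Delta$ at length $n$ has three types of behavior.

- If $\sigma>0$, it tends to $1$.
- If (1) holds, it tends to $0$.
- Otherwise, it lies between $p(1-k/\kappa)>0$ and $2/e$ for every $n$.

For the upper bound in the first case, take $M_n=1$. In the last case, take $M_n=k^n$, a uniformly random encoder and an optimal decoder. Given $z^n$, both the error probability and the variational distance equal the fraction of messages missed by $\phi_n(\mathcal C_{z^n})$. Its expectation is $(1-1/M_n)^{M_n}\le1/e$. ∎

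**Remark 14.** Suppose that $\sigma=0$ and $k=2$. If $G$ is bipartite, a $2$-coloring gives $\varepsilon=D=0$. Otherwise $G$ contains a cycle of odd length $\ell$. Independent sets in the $d$th power of this cycle have size at most $\vartheta^d$, where
$$\vartheta=\frac{\ell\cos(\pi/\ell)}{1+\cos(\pi/\ell)}<\frac\ell2$$
by [16]. Hence $\chi_f(G^d)/2^d\to\infty$. Letting $n\to\infty$ and then $d\to\infty$ in Theorem 10, we see that every reliable code sequence has $\Delta(\phi_n)\to1$. ∎

### 4.2 Proof of Theorem 10

Write $\varepsilon=\varepsilon(\Phi_n)$ and $\Delta=\Delta(\phi_n)$. We may assume $\varepsilon<p^d$, since the claim is otherwise trivial. Split the words as $x^n=(a,v)$ and $z^n=(c,t)$, where $a$ and $c$ have length $d$.

For a message $s$ and a word $t\in\mathcal Z^{n-d}$, define
$$I(s,t)=\{a\in\mathcal X^d:\ \psi_n(s,(c,t))\text{ begins with }a\text{ for every }c\text{ with }a\in\mathcal C_c\}.$$
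Two distinct members of this set cannot lie in a common $\mathcal C_c$. So it is independent in $G^d$.

Fix $a$. Call a pair $(v,t)$ with $v\in\mathcal C_t$ *good* if $(a,v)$ is decoded correctly with side information $(c,t)$ for every $c$ such that $a\in\mathcal C_c$. Each pair that is not good contributes at least $p^dP_{XZ}^{n-d}(v,t)$ to $\varepsilon$. Thus the good pairs have probability at least $1-\varepsilon/p^d$.

For fixed $t$, distinct good pairs $(v,t)$ give distinct messages $s=\phi_n(a,v)$, and each of these satisfies $a\in I(s,t)$. Since $P_{XZ}^{n-d}(v,t)=P_Z^{n-d}(t)/k^{n-d}$, we obtain
$$\sum_{s,t}P_Z^{n-d}(t)\,1_{I(s,t)}(a)\ge k^{n-d}\Bigl(1-\frac{\varepsilon}{p^d}\Bigr).$$
This holds for every $a$, and the weights on the left sum to $M_n$. Therefore
$$M_n\ge k^{n-d}\Bigl(1-\frac{\varepsilon}{p^d}\Bigr)\chi_f(G^d). \tag{4}$$

Given $z^n$, the key takes at most $k^n$ values, so
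$$1-\Delta\le\frac{k^n}{M_n}. \tag{5}$$
Combining (4) and (5) gives
$$1-\Delta-\frac{\varepsilon}{p^d}\le(1-\Delta)\Bigl(1-\frac{\varepsilon}{p^d}\Bigr)\le\frac{k^d}{\chi_f(G^d)}.$$
The last assertion follows by taking $d=1$ and using $p\le1$. □

### 4.3 Proof of Theorem 11

Assume statement 1. Proposition 1 gives $\sigma=0$, and Theorem 10 then gives $\kappa\le k$. Since $\kappa\ge k$, statement 2 follows. Statement 2 implies statement 3 by Corollary 4. Statement 3 implies statement 1 by Pinsker's inequality. □

## 5. Conclusion

For finite i.i.d. sources, one function can serve both for reliable Slepian-Wolf coding and for strongly secure privacy amplification exactly when $H(X|Z)=\log\chi_f(G)$. The condition is the same for vanishing error and for zero error, and it is the same under the variational distance and divergence criteria.

We have not optimized the exponent in (2), and the value given by the proof is very small. We have also not determined whether reliability forces $\Delta(\phi_n)\to1$ for every source with $\sigma=0$ and $\kappa>k\ge3$.

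## Appendix: Proof of Proposition 12

The source has $\sigma=0$ and $k=3$, and every positive value of $P_{XZ}$ is $1/45$. Its characteristic graph is $KG(6,2)$. Giving each edge its two endpoints is a $(6:2)$-coloring, so $\kappa=3$ and (1) holds.

If $\varepsilon(\Phi_n)>0$, then $\varepsilon(\Phi_n)\ge45^{-n}$. Suppose instead that $\varepsilon(\Phi_n)=0$, so that $\phi_n$ is a proper coloring of $G^n$. Fix $t\in\mathcal Z^{n-1}$, and put
$$T_s=\{x\in\mathcal X:\ \phi_n(x,v)=s\text{ for some }v\in\mathcal C_t\}.$$
Each of the $15$ edges $x$ lies in exactly $3^{n-1}$ of these sets.

Each $T_s$ consists of pairwise intersecting edges, so it is contained in a star or a triangle. Thus $|T_s|\le5$, with equality only for a full star. Counting incidences gives $M_n\ge3^n$, and equality forces every $T_s$ to be a full star.

A full star contains zero or two edges of a fixed triangle. However, the three edges of that triangle have $3^n$ incidences in total, which is odd. Hence $M_n\ge3^n+1$. By (5),
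$$\Delta(\phi_n)\ge\frac1{3^n+1}\ge45^{-n}.\qquad\square$$
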